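# Efficient coding of sparse odors by random linear receptors yields power-law abundances

Claude

*Autonomous unpublished manuscript*

## Abstract

Some olfactory receptor types are carried by orders of magnitude more neurons than others. Efficient coding has been proposed as the reason, but its Gaussian version predicts that large populations use all types almost equally. We solve the optimization for sparse odor mixtures. The model has linear responses, Gaussian noise, and correlated Gaussian random affinities with gains spread over an interval. We take the limit of very sparse mixtures, with the number of receptor types proportional to the entropy of mixture composition. Under a mild condition on the concentration distribution, we prove two results for every sufficiently large, fixed mean number of neurons per type. First, over a range of ranks that widens with the population, the rank–abundance curve is the reciprocal of the cumulative power of the faintest odorants, up to a logarithmic factor. For concentrations bounded away from zero it is Zipf's law, up to constants. Second, the optimum lies at a discontinuous decoding threshold. It reconstructs odors accurately, but removing any fixed fraction of the neurons of every type raises the error above a constant that does not depend on population size.

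## 1 Introduction

A nose has to divide its olfactory sensory neurons (OSNs) among hundreds of receptor types. Mammals divide them very unevenly, and the division changes with experience [1]. Teşileanu, Cocco, Monasson and Balasubramanian proposed that it maximizes the information that the epithelium transmits about odors [2]. They analyzed this problem for a Gaussian distribution of odorant concentrations. In their solution, uneven usage comes from a shortage of neurons. As the population grows, the abundances become nearly equal.

Natural odors are far from Gaussian, since each contains only a few of the many possible molecules. This sparsity underlies the view of olfaction as compressed sensing by disordered receptors [3], and it has been used to derive optimal receptor affinities [4, 5]. Its effect on optimal abundances was left open in [2].

Here we determine that effect for linear receptors with random Gaussian affinities and unequal gains, in a limit of many receptor types and very sparse mixtures. We reduce the optimization to a deterministic convex problem (Theorem 1). If the range of concentrations is narrow enough, the Gaussian solution is correct up to a critical population size (Corollary 1). Large populations behave differently. Under a regularity condition that includes log-normal, exponential and uniform concentrations, we prove that:

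- (a) abundances follow a power law over a widening range of ranks, with an exponent set by the faintest odorants (Theorem 2);
- (b) the optimum lies at the threshold where decoding breaks down, for every sufficiently large fixed number of neurons per type (Theorem 3).

The existence of recovery thresholds is known. Reeves and Gastpar [6] and Scarlett and Cevher [7] bounded them using the power in the weakest signal components, and we use that idea. Reeves, Xu and Zadik proved an all-or-nothing transition for binary signals [8]. Luneau, Barbier and Macris computed the mutual information to leading order at vanishing density [9]. These works concern statistically identical measurements. Optimizing abundances requires estimates for correlated measurements of unequal precision, with precisions chosen after the affinities are known. Above the critical size it also requires a subleading term of the information, because the leading term is flat.

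Information maximization has been linked to a critical point in the retina [10], and Zipf's law for activity patterns has been discussed as a sign of criticality [11]. The transition here is discontinuous, and the power law describes numbers of cells. To our knowledge, neither (a) nor (b) has been derived before.

## 2 Olfactory response model

We use the response model of [2], with $N$ odorants and $M$ receptor types. If $K_a\ge0$ neurons carry type $a$, their pooled response to a concentration vector $\mathbf c$ is

$$r_a=K_a(S\mathbf c)_a+\sqrt{K_a}\,z_a .$$

The $z_a$ are independent standard Gaussians, and single-neuron noise levels are absorbed into the sensing matrix $S$. As in [2], abundances are real numbers. We write $\mathbb K=\operatorname{diag}(K_a)$, and $\kappa=M^{-1}\sum_aK_a$ for the mean abundance. Three assumptions hold throughout.

**Odors.** A scene contains a uniformly random set $J$ of $k$ odorants. Their concentrations are independent copies of a fixed variable $\xi>0$, which has a density with finite differential entropy and satisfies $\mathbb E\xi^2=1$. All other concentrations are zero.

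**Receptors.** The columns of $S$ are independent with law $\mathcal N(0,Q/k)$. The matrix $Q$ has eigenvalues in a fixed interval $[q_-,q_+]\subset(0,\infty)$ and need not be diagonal. We call $g_a=Q_{aa}$ the *gain* of type $a$, and number the types by decreasing gain. For fixed $\gamma_\pm>0$, uniformly in $a$,

$$\gamma_-\,a/M-o(1)\le g_1-g_a\le\gamma_+\,a/M+o(1). \tag{1}$$

For example, the gains may be sampled from a density bounded above and below on an interval, however short.

**Limit.** Put $L=\log(N/k)$ and $h=kL/M$. We let $L\to\infty$ and $k/\log L\to\infty$, with $h$ tending to a finite positive limit and $\kappa>0$ fixed. Thus $k\ll M\ll N$, and $h$ is asymptotically the entropy of $J$ per receptor type.

The concentration distribution will enter through the power carried by the faintest fraction $\alpha$ of the odorants in a scene,

$$P(\alpha)=\int_0^\alpha\xi(u)^2\,du ,$$

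where $\xi(u)$ is the quantile function. The function $P$ is convex and increasing, with $P(1)=1$ and $P(\alpha)\le\alpha$. As $\alpha\to0$, the ratio $P(\alpha)/\alpha$ decreases to $\xi_-^2$, where $\xi_-$ is the essential infimum of $\xi$.

### 2.1 Information maximization

For a given $S$, let $I(K)$ be the mutual information between $\mathbf c$ and $\mathbf r$. Let $K^*$ be any maximizer of $I$ with mean abundance $\kappa$. It may depend on every entry of $S$. "With high probability" means with probability tending to one over the draw of $S$.

If $\Gamma$ is the covariance of $\mathbf c$, the overlap matrix $S\Gamma S^T$ of [2] is asymptotic to $Q$. The Gaussian theory therefore maximizes $F_K(1)$, where

$$F_K(p)=\frac1{2M}\log\det(\mathbb I+p\,\mathbb KQ).$$

All abundances in its solution lie within $1/q_-$ of $\kappa$ (Appendix B.1).

## 3 The optimal repertoire solves a deterministic problem

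Suppose that all but the faintest fraction $\alpha$ of the odorants in a scene are known. Naming the rest takes about $\alpha h$ nats per receptor type, while the responses supply at most $F_K(P(\alpha))$. This motivates the *identification deficit* $D$. We also define the *total sensitivity* $T$:

$$D(K)=\max_{0\le\alpha\le1}\bigl[\alpha h-F_K(P(\alpha))\bigr],\qquad T(K)=\frac1M\sum_aK_ag_a .$$

The deficit is convex and non-negative, and the sensitivity is linear. Among the repertoires of mean abundance $\kappa$ that minimize $D$, let $\hat K$ be one that maximizes $T$.

Let $\kappa_c$ be the smallest mean abundance at which $D$ can vanish. It is bounded if $\xi_->0$ and infinite if $\xi_-=0$. In asymptotic statements we pass to a subsequence along which it converges, and use the same symbol for the limit. Finally, let $i(s)$ be the information between $\xi$ and $\sqrt s\,\xi+z$, for standard Gaussian $z$.

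**Theorem 1.** *Fix $\kappa\ne\kappa_c$. For every $\varepsilon>0$, the fraction of types with $|K_a^*-\hat K_a|>\varepsilon$ tends to zero in probability. With high probability,*

$$I(K^*)=\log\binom Nk-MD(\hat K)+o(M). \tag{2}$$

*If $\kappa>\kappa_c$, then more precisely*

$$I(K^*)=\log\binom Nk+k\,i\bigl(MT(\hat K)/k\bigr)+o(k). \tag{3}$$

The proof is in Appendices A and B. The reduced problem becomes explicit when

$$P(\alpha)\ge\frac{e^{2h\alpha}-1}{e^{2h}-1}\qquad\text{for all }\alpha\in[0,1]. \tag{4}$$

A sufficient condition is that the squared ratio of the largest to the smallest possible concentration is at most $2h/(1-e^{-2h})$.

**Corollary 1.** *Assume (4), and let $N$ be large. For $\kappa<\kappa_c$, the repertoire $\hat K$ is the Gaussian solution. For $\kappa>\kappa_c$,*

$$\hat K_a=\Bigl(\frac{\nu}{\lambda-g_a}-\tau_a\Bigr)_+,\qquad F_{\hat K}(1)=h, \tag{5}$$

*with $\nu>0$, $\lambda>g_1$ and $1/g_a\le\tau_a\le1/q_-$. If $Q$ is diagonal, then $\tau_a=1/g_a$, and the number of types expressed in $\hat K$ is non-decreasing in $\kappa$ below $\kappa_c$ and non-increasing above it.*

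Equation (5) shows the mechanism. Once the odorants can be named, additional neurons help only to measure their concentrations, and the types with the highest gain do that best. Neurons therefore move to those types until naming the odorants is barely possible. A type's marginal contribution to naming falls as $1/K_a$, so the balance is approximately $g_a+\nu/K_a=\lambda$. Small differences in gain then produce large differences in abundance.

## 4 Abundances follow a power law in large OSN populations

We now drop condition (4) and allow widely varying concentrations. We require only that

$$\sup_{0<\alpha\le1/2}P(2\alpha)/P(\alpha)<\infty. \tag{6}$$

Let $R^*(x)$ be the $\lceil xM\rceil$-th largest abundance in $K^*$. This is the rank–abundance curve.

**Theorem 2.** *Assume (6). There are positive constants $c,C,x_0,\theta,\kappa_1$, depending only on the law of $\xi$ and on $q_\pm$, $\gamma_\pm$ and $\lim h$, with the following property. For each fixed $\kappa\ge\kappa_1$, with high probability,*

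$$c\,\max\Bigl\{\frac1x,\ \frac1{P(x)\log(1/x)}\Bigr\}\ \le\ R^*(x)\ \le\ \frac C{P(x)}\qquad\text{for all }\kappa^{-\theta}\le x\le x_0 .$$

The proof is in Appendix C. The following distributions satisfy (6). In the table, $\asymp$ means equality up to constant factors, and $o(1)$ refers to $x\to0$ within the stated range.

| Concentration distribution | Rank–abundance curve |
|---|---|
| Bounded away from zero | $R^*(x)\asymp1/x$ (Zipf's law) |
| Log-normal | $R^*(x)=x^{-1+o(1)}$ |
| $\Pr(\xi\le t)\asymp t^\beta$ for small $t$ | $R^*(x)=x^{-1-2/\beta+o(1)}$ |

The exponent depends neither on the correlations between receptors nor on the width of the gain distribution. The bounds also do not rise with $\kappa$. Hence, for any fixed $x>0$, the most abundant fraction $x$ of the types holds all but $O(1/\kappa)$ of the neurons. In the Gaussian theory with the same $Q$, its share tends to $x$.

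## 5 Large optimal populations sit at a decoding threshold

For a given $S$, define the relative error of the best reconstruction of the scene,

$$\mathcal E(K)=\frac1k\,\mathbb E\bigl\|\mathbf c-\mathbb E[\mathbf c\mid\mathbf r]\bigr\|^2\le1 .$$

**Theorem 3.** *Assume (6). There are positive constants $c,C,\kappa_1$, depending on the same quantities as in Theorem 2, such that for each fixed $\kappa\ge\kappa_1$ and each fixed $\varepsilon\in(0,1)$, with high probability,*

$$\mathcal E(K^*)\le C/\kappa\qquad\text{and}\qquad\mathcal E\bigl((1-\varepsilon)K^*\bigr)\ge c .$$

*If $\xi_->0$, then also $\mathcal E(K^*)\to0$ in probability.*

The proof is in Appendix D. The constant $c$ depends on neither $\varepsilon$ nor $\kappa$, so the error jumps at the optimum. The fragility is a product of the optimization. A uniform repertoire with the same number of neurons has error at most $C/((1-\varepsilon)\kappa)$ after the same loss.

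### 5.1 A birth and death rule reaches the threshold

Let $m_a(K)$ be the minimum mean squared error in estimating $(S\mathbf c)_a$ from $\mathbf r$. It is known that $\partial I/\partial K_a=m_a/2$ [12, 13] and that $I$ is concave in $K$ [14]. Consider the replicator equation

$$\dot K_a=K_a(m_a-\bar m),\qquad\bar m=\frac1{\kappa M}\sum_bK_bm_b ,$$

started from positive abundances. It conserves $\kappa$ and never decreases $I$. The standard relative-entropy calculation gives

$$\frac d{dt}\sum_aK_a^*\log\frac{K_a^*}{K_a}=-\sum_a(K_a^*-K_a)m_a\le-2\bigl[I(K^*)-I(K)\bigr].$$

The sum being differentiated is non-negative, so $I(K(t))\to I(K^*)$. Every limit point is therefore optimal, and the theorems apply to it. The rule contains no parameter that has to be tuned to the threshold.

## 6 Discussion

In the model studied here, sparsity changes the large-population prediction of efficient coding from uniform usage to a power law. Strongly uneven abundances then require neither a shortage of neurons nor large differences between receptors. The exponent links two measurable distributions: the numbers of OSNs of each type, and the concentrations of faint components in natural mixtures.

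The results also bear on the mechanism of adaptation. A sparse environment and a Gaussian one can have the same covariance and very different optimal repertoires. A survival rule based only on response covariances, such as the one proposed in [2], cannot be optimal for both.

The theorems take the sparse limit first and only then let $\kappa$ be large. Since $L$ is a logarithm, corrections may be substantial in a real nose, and we have not fitted data. Theorem 2 does not describe the most abundant fraction $\kappa^{-\theta}$ of the types. When $\xi_->0$ and $\kappa$ is large, the advantage of the optimum over a uniform repertoire is of order $k$ nats, which is small compared with the total information. Saturating responses, non-Gaussian affinities, variable mixture sizes and decoders with limited computing power are not covered.

## Appendix A. Deriving the bounds on the information

The letters $c,C$ denote positive constants that may change from line to line. In Appendices A and B they may depend on $\kappa$. A sequence of repertoires is *bounded* if $\max_aK_a$ stays bounded as $N\to\infty$. We use standard concentration and net estimates from [15].

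The response is equivalent to $\mathbf y=A\mathbf c+\mathbf z$, where $A=\mathbb K^{1/2}S$. For deterministic $K$, the columns of $A$ are independent with law $\mathcal N(0,\Sigma/k)$, where $\Sigma=\mathbb K^{1/2}Q\mathbb K^{1/2}$. Put $s(K)=\operatorname{Tr}\Sigma/k=MT(K)/k$. The average of $I(K)$ over $S$ is

$$\bar I(K)=\log\binom Nk-H(J\mid\mathbf y,A)+I(\mathbf c;\mathbf y\mid J,A). \tag{A1}$$

The function $i$ is increasing and concave [12]. The differential entropy of $\xi+z/\sqrt s$ decreases with $s$ and is bounded below by that of $\xi$. Hence

$$i(s)=\tfrac12\log s+\text{const}+o(1)\qquad(s\to\infty). \tag{A2}$$

In particular, $k\,i(s(K))=O(k\log L)=o(M)$.

### A.1 Self-averaging, uniformly over repertoires

**Lemma 1.** *With high probability, $|I(K)-\bar I(K)|=o(k)$ uniformly over all $K$ of mean abundance at most $\kappa$.*

*Proof.* Let $E=\mathbb E\operatorname{Cov}(\mathbf c\mid\mathbf y)$ for fixed $A$. Then $\nabla_AI=AE$ [13]. Using $\mathbf y$ itself to estimate $A\mathbf c$ shows that $AEA^T\preceq\mathbb I$. The coordinates of $\mathbf c$ are non-negative, exchangeable and negatively correlated, with second moment $k/N$. This gives $E\preceq\Gamma\preceq(k/N)\mathbb I$.

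Write $S=Q^{1/2}Z/\sqrt k$, with $Z$ standard Gaussian. Then

$$\|\nabla_ZI\|_F^2\le\frac{q_+}k\operatorname{Tr}\bigl(\mathbb K^{1/2}AE^2A^T\mathbb K^{1/2}\bigr)\le\frac{q_+\kappa M}N .$$

There are $e^{O(M\log M)}$ admissible repertoires with entries in $M^{-1}\mathbb Z$. By Gaussian concentration and a union bound, with high probability all of them satisfy

$$|I-\bar I|\le CM\sqrt{\log M/N}=o(k).$$

Rounding down to this grid moves $K$ by at most 1 in $\ell_1$ norm. Also, $0\le\partial I/\partial K_a\le(k/2N)(SS^T)_{aa}$. The right side is at most $q_+$ in expectation, and with high probability for all $a$ at once. Rounding therefore changes $I$ and $\bar I$ by $O(1)$. ∎

### A.2 The upper bound

**Lemma 2.** *For every $K$,*

$$\bar I(K)\le\log\binom Nk-MD(K)+k\,i(s(K)).$$

*Proof.* Given $J$, the concentrations are independent. Revealing all but one of them can only increase the information about the remaining one. The chain rule and Jensen's inequality thus bound the last term of (A1) by $k\,\mathbb E\,i(\|A_j\|^2)\le k\,i(s(K))$, where $A_j$ is a column of $A$.

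Fix $\alpha$ and write $\mathbf c=\mathbf c^++\mathbf c^-$, where $\mathbf c^-$ contains the concentrations below the $\alpha$-quantile. Given $\mathbf c^+$, the number $\ell$ of faint odorants is known, and their identities are uniform among $\binom{N-k+\ell}{\ell}\ge(N/k)^\ell$ possibilities. Therefore $H(J\mid\mathbf c^+)\ge\alpha kL=\alpha hM$.

The vector $A\mathbf c^-+\mathbf z$ has unconditional covariance $\mathbb I+P(\alpha)\Sigma$. Conditioning reduces entropy, and Gaussians maximize entropy at fixed covariance, so

$$I(J;\mathbf y\mid A,\mathbf c^+)\le I(\mathbf c^-;\mathbf y\mid A,\mathbf c^+)\le MF_K(P(\alpha)).$$

It follows that $H(J\mid\mathbf y,A)\ge M[\alpha h-F_K(P(\alpha))]$. Maximize over $\alpha$. ∎

### A.3 The lower bound

Let $D_\varepsilon$ be the deficit with $h$ replaced by $h+\varepsilon$.

**Lemma 3.** *For bounded $K$ of mean abundance $\kappa$, and fixed $\varepsilon>0$,*

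$$\bar I(K)\ge\log\binom Nk-MD_\varepsilon(K)+k\,i(s(K))-o(k).$$

*Proof.* We first treat the last term of (A1). Here $\|\Sigma\|$ is bounded and $\operatorname{Tr}\Sigma\asymp M$. For fixed $\delta>0$, Bernstein's inequality on a net of $9^k=e^{o(M)}$ unit vectors gives $A_J^TA_J\succeq(1-\delta)s(K)\mathbb I$, except with probability exponentially small in $M$. On this event the channel can be degraded to $k$ scalar channels of signal-to-noise ratio $(1-\delta)s(K)$. By (A2), letting $\delta\to0$, the term is at least $k\,i(s(K))-o(k)$.

It remains to show that $H(J\mid\mathbf y,A)\le MD_\varepsilon(K)+o(k)$. We combine likelihood-ratio thresholding, as in [7], with a guessing argument, as in [16].

**Ranking the candidates.** Let $V_{J'}$ be the span of the columns indexed by $J'$. Let $\mathcal R$ count the $k$-sets $J'$ with $\operatorname{dist}(\mathbf y,V_{J'})\le\operatorname{dist}(\mathbf y,V_J)$. Order all $k$-sets by this distance, and give the $n$-th a probability proportional to $1/n$. Entropy is at most cross-entropy, so

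$$H(J\mid\mathbf y,A)\le\mathbb E\log\mathcal R+\log\Bigl(1+\log\binom Nk\Bigr)=\mathbb E\log\mathcal R+o(k). \tag{A3}$$

Write $\ell=|J\setminus J'|$ and $\alpha=\ell/k$. There are $e^{o(k)}$ sets with $\ell<k/L^2$. For the remaining values of $\ell$, uniformly,

$$\log\binom k\ell=o(\ell L),\qquad\log\binom N\ell\le(1+o(1))\ell L. \tag{A4}$$

Since $\log\mathcal R=O(kL)$ always, we may discard events of probability $o(1/L)$. By Markov's inequality we may therefore assume $\|\mathbf y\|^2\le ML^2$.

For any fixed $\delta>0$, we may also assume that every $\ell$-subset $G\subseteq J$ has power

$$p_G:=\frac1k\sum_{j\in G}\xi_j^2\ge P(\alpha)-\delta\alpha. \tag{A5}$$

Indeed, by the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the concentrations is within $\delta'$ of the true one, except with probability $2e^{-2k\delta'^2}=o(1/L)$. In that case $p_G\ge\max\{\xi_-^2\alpha,\,P((\alpha-\delta')_+)\}$. For small $\delta'$ this implies (A5), using the first entry for small $\alpha$ and uniform continuity of $P$ otherwise.

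**The likelihood ratio.** Condition on $J$ and on concentrations satisfying (A5). Fix $G\subseteq J$ of size $\ell\ge k/L^2$, and condition on all columns outside $G$. Let $y$ and $z$ be the projections of $\mathbf y$ and $\mathbf z$ onto $\mathcal H=V_{J\setminus G}^\perp$, and let $\Sigma'$ be the compression of $\Sigma$ to $\mathcal H$.

Then $z$ has the standard Gaussian density $\varphi$, and $y$ has the centered Gaussian density $f$ with covariance $\mathbb I+p_G\Sigma'$. Define

$$W_G=\log\frac{\varphi(z)}{f(y)},\qquad\bar W_G=\tfrac12\log\det(\mathbb I+p_G\Sigma').$$

Diagonalize $p_G\Sigma'$, with eigenvalues $\sigma_n$. Then $W_G-\bar W_G$ has the law of $\sum_n\sqrt{\sigma_n/(1+\sigma_n)}\,U_nU_n'$, with independent standard Gaussians $U_n,U_n'$. For $0<t<1$, the inequality $1-t^2v\ge(1-v)^{t^2}$ on $[0,1]$ yields

$$\mathbb E\,e^{-tW_G}=e^{-t\bar W_G}\prod_n\Bigl(1-\frac{t^2\sigma_n}{1+\sigma_n}\Bigr)^{-1/2}\le e^{-t(1-t)\bar W_G}.$$

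Put $p=(P(\alpha)-\delta\alpha)_+$. The codimension of $\mathcal H$ is at most $k$, so eigenvalue interlacing gives $\bar W_G\ge MF_K(p)-kp\|\Sigma\|/2$. Since $0\le F_K'\le T(K)/2$, for small $\delta$ and large $N$ we obtain

$$\bar W_G\ge M[F_K(P(\alpha))-\varepsilon\alpha/4].$$

Set $w_\ell=M[F_K(P(\alpha))-\varepsilon\alpha/2]$. For a sufficiently small fixed $t$, the Chernoff bound gives

$$\Pr(W_G<w_\ell)\le\exp\bigl\{tM\alpha\,[tT(K)/2-\varepsilon/4]\bigr\}\le e^{-c\ell L}.$$

By (A4), the sum over all $G$ and all $\ell\ge k/L^2$ is $o(1/L)$. We may thus assume $W_G\ge w_\ell$ for all such $G$.

**Counting competitors.** Fix $J'$ with $J\setminus J'=G$. Let $V$ be the projection of $V_{J'}$ onto $\mathcal H$, and let $\Pi$ be the orthogonal projector onto $V$. This space is fixed under our conditioning and has dimension $n\le\ell$.

If $J'$ is counted by $\mathcal R$, then $\|y-\Pi y\|\le\operatorname{dist}(\mathbf y,V_J)\le\|z\|$. On the retained events this implies $f(y)\le e^{-w_\ell}\varphi(y-\Pi y)$ and $\|\Pi y\|^2\le ML^2$. The probability that both hold is at most

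$$e^{-w_\ell}\int_{\|\Pi y\|^2\le ML^2}\varphi(y-\Pi y)\,dy\le e^{-w_\ell}\Bigl(\frac{eML^2}{\ell}\Bigr)^{\ell/2}=e^{-w_\ell+o(\ell L)}.$$

We used the bound $(2\pi er^2/n)^{n/2}$ on the volume of an $n$-ball of radius $r$, and $M/\ell=O(L^3)$.

Now sum over $J'$, using (A4) and $\ell L=\alpha hM$. The expectation of $\mathcal R$ restricted to the retained events is at most $e^{o(k)}+k\,e^{MD_\varepsilon(K)}$. Jensen's inequality and (A3) finish the proof. ∎

## Appendix B. Deriving the reduced problem

### B.1 Properties of the determinant

Let $X=(Q^{-1}+p\mathbb K)^{-1}$ and $u_a(p)=X_{aa}$, for $0\le p\le1$. Then $u_a$ is non-increasing in $p$, with $u_a(0)=g_a$. Differentiation and matrix monotonicity give

$$\frac{\partial F_K(p)}{\partial K_a}=\frac{p\,u_a}{2M},\qquad2F_K'(p)=\frac1M\sum_aK_au_a,\qquad\frac1{1/q_-+pK_a}\le u_a\le\frac1{1/g_a+pK_a}. \tag{B1}$$

At the Gaussian optimum, $u_a(1)$ is maximal on every expressed type. By (B1), any two of its abundances differ by at most $1/q_-$.

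From $X\succeq Q-pQ\mathbb KQ$ we get

$$\frac1M\sum_a(g_a-u_a(p))\le pq_+^2\kappa. \tag{B2}$$

The bounds on $Q$ give

$$\frac1{2M}\sum_a\log(1+pq_-K_a)\le F_K(p)\le\frac1{2M}\sum_a\log(1+pq_+K_a). \tag{B3}$$

The function $F_K$ is concave in $p$, the product $pF_K'(p)$ is increasing, and $F_K(p)\le pT(K)/2$. The last bound shows that $\kappa_c=\infty$ when $\xi_-=0$. Applying (B3) to the uniform repertoire shows that $\kappa_c$ is bounded when $\xi_->0$.

For bounded $K$ we have $F_K(p)=pT(K)/2+O(p^2)$. Hence, uniformly in $N$,

$$F_K(P(\alpha))/\alpha\to\xi_-^2T(K)/2\qquad(\alpha\to0). \tag{B4}$$

The inequality $\log^2(1+v)\le v^2/(1+v)$ and Cauchy–Schwarz give $pF_K'(p)\ge2F_K(p)^2/(pT(K))$. Consequently, whenever $F_K(P(\alpha))\ge h\alpha/2$ and $t\ge1$,

$$F_{tK}(P(\alpha))\ge F_K(P(\alpha))+\frac{h^2\log t}{2T(K)}\,\alpha. \tag{B5}$$

Finally, the Hessian of $F_K(p)$ in $K$ is $-(p^2/2M)\,X\circ X$, where $\circ$ is the entrywise product. Since $X\succeq(\mathbb I/q_-+p\mathbb K)^{-1}$, the Schur product theorem gives concavity in $K$, and

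$$F_{(K+K')/2}(p)\ge\frac{F_K(p)+F_{K'}(p)}2+cp^2d(K,K'),\qquad d(K,K')=\frac1M\sum_a\Bigl(\frac{K_a-K_a'}{1+K_a+K_a'}\Bigr)^2. \tag{B6}$$

### B.2 Removing very large abundances

**Lemma 4.** *Given $\varepsilon>0$ and repertoires $K$ of mean abundance $\kappa$, there are bounded $K'$ of the same mean such that, for large $N$,*

$$F_{K'}(p)\ge F_K(p)-\varepsilon p\quad(0\le p\le1),\qquad T(K')\ge T(K)-2\varepsilon .$$

*If $D(K)\to0$, then also $F_{K'}(P(\alpha))\ge(h-3\varepsilon)\alpha$ for all $\alpha$ and large $N$.*

*Proof.* Set every abundance larger than $B$ to zero. Suppose that this removes $wM$ neurons, where $w\le\kappa$. Divide them equally among the first $n=\lceil\delta M\rceil$ types. The result $K'$ is bounded by $B+\kappa/\delta$.

By (B1), the removal lowers $F(p)$ by at most

$$\frac w{2B}\log(1+pg_1B)\le\frac{wpg_1}2 .$$

By concavity and (B2), both applied at $K'$, the addition raises it by at least

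$$\frac{wp}2\bigl(g_n-pq_+^2\kappa/\delta\bigr)_+ .$$

For $p\le\delta^2$, the net loss is at most $Cp(\delta+o(1))$, by (1). Choose $\delta$ so that this is at most $\varepsilon p$. Then choose $B$ so large that the removal alone costs at most $\varepsilon p$ for all $p\ge\delta^2$. Letting $p\to0$ gives the bound on $T$.

For the last claim, note that $F_{K'}(P(\alpha))/\alpha\ge h-\varepsilon-D(K)/\alpha$. By (B4), the left side varies by at most $\varepsilon$ on some fixed interval $(0,\alpha_1]$. For large $N$, it is at least $h-2\varepsilon$ on $[\alpha_1,1]$. ∎

### B.3 Proof of Theorem 1

We work on the event of Lemma 1, where Lemmas 2 and 3 apply to $I$ with an additional error $o(k)$. Since the mean abundance is fixed, the first assertion follows from $d(K^*,\hat K)\to0$ by Markov's inequality. Put $\bar K=(K^*+\hat K)/2$.

**Below the critical size.** We first show that $\liminf D(\hat K)>0$. Otherwise Lemma 4 and (B5) would give, along a subsequence, repertoires with zero deficit and mean $(1+C\varepsilon)\kappa$. For small $\varepsilon$ this contradicts $\kappa<\kappa_c$.

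Apply Lemma 4 to $\hat K$, Lemma 3 to the resulting repertoire, and Lemma 2 to $K^*$. Letting $\varepsilon\to0$ gives (2) and $D(K^*)=D(\hat K)+o(1)$.

Let $\alpha$ attain the maximum in $D(\bar K)$. Then $\alpha\ge D(\hat K)/h$, so $\alpha$ is bounded away from zero. By (B6),

$$D(\hat K)\le D(\bar K)\le D(\hat K)+o(1)-cP(\alpha)^2d(K^*,\hat K).$$

Thus $d(K^*,\hat K)\to0$.

**Above the critical size.** Now $\xi_->0$ and $D(\hat K)=0$. Write $\hat T=T(\hat K)$. Scale a repertoire of critical size and zero deficit up to mean $\kappa$. By (B5) and Lemma 4, there is a bounded $K^0$ with $F_{K^0}(P(\alpha))\ge(h+c)\alpha$ for all $\alpha$.

Suppose that $K$ has mean $\kappa$ and $D(K)\to0$. Mix a small multiple of $K^0$ into a sufficiently accurate approximation from Lemma 4. For each $\varepsilon>0$, this gives a bounded $K''$ and a fixed $\varepsilon'>0$ with

$$D_{\varepsilon'}(K'')=0,\qquad T(K'')\ge T(K)-\varepsilon .$$

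Since $T(K'')\le\hat T$, it follows that

$$D(K)\to0\quad\Longrightarrow\quad T(K)\le\hat T+o(1). \tag{B7}$$

Applying the same construction to $\hat K$, and using Lemma 3 and (A2), gives the lower bound in (3). Comparing it with Lemma 2 gives

$$0\le MD(K^*)\le\frac k2\log\frac{T(K^*)}{\hat T}+o(k).$$

Hence $D(K^*)\to0$ and $T(K^*)\ge\hat T-o(1)$. Together with (B7), this proves (3), and therefore (2).

We next show that

$$\hat T\le\kappa g_1-c. \tag{B8}$$

We know that $F_{\hat K}(1)\ge h$. In the upper bound of (B3), the first $yM$ types contribute at most $(y/2)\log(1+q_+\kappa/y)$, which is below $h/2$ for small fixed $y$. The other types must hold at least $hM/q_+$ neurons. Assumption (1) now gives (B8).

Let $U$ divide all neurons equally among the first $\lceil\delta M\rceil$ types. For small fixed $\delta$, (B8) gives $T(U)\ge\hat T+c$. Zero deficit implies $\xi_-^2\hat T/2\ge h$. By (B4), there is thus a fixed $\alpha_1>0$ with $F_U(P(\alpha))\ge h\alpha$ for $\alpha\le\alpha_1$.

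Suppose that $d(K^*,\hat K)\ge d_0>0$ along a subsequence. By (B6),

$$F_{\bar K}(P(\alpha))\ge h\alpha+cd_0P(\alpha)^2-o(1).$$

For small fixed $t>0$, the repertoire $(1-t)\bar K+tU$ then has deficit tending to zero. For $\alpha\le\alpha_1$ this follows from concavity. For $\alpha\ge\alpha_1$, the term containing $d_0$ absorbs the loss from mixing. But its sensitivity is at least $\hat T+tc-o(1)$, which contradicts (B7). ∎

### B.4 Proof of Corollary 1

The function $\psi_p(v)=\frac12\log(1-p+pe^{2v})$ is convex, with slope in $[0,1]$. Jensen's inequality over the eigenvalues of $\Sigma$ gives $F_K(p)\ge\psi_p(F_K(1))$. Condition (4) says that $\psi_{P(\alpha)}(h)\ge\alpha h$. It follows that

$$D(K)=(h-F_K(1))_+ ,$$

which proves the claim below $\kappa_c$.

Above $\kappa_c$, we maximize $T$ subject to $F_K(1)\ge h$, and a strictly feasible point exists. The Karush–Kuhn–Tucker conditions are $g_a+\nu u_a(1)\le\lambda$, with equality for expressed types. By (B8), $\nu>0$, so the constraint is tight. Setting $\tau_a=1/u_a(1)-\hat K_a$ and using (B1) gives (5).

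Let $Q$ be diagonal. Below $\kappa_c$ the solution is $(w-1/g_a)_+$, with $w$ increasing in $\kappa$. Above $\kappa_c$, type $a$ is expressed exactly when $g_a>g_0:=\lambda/(1+\nu)$, and

$$\frac1M\sum_{a:\,g_a>g_0}\log\frac{g_a(\lambda-g_0)}{g_0(\lambda-g_a)}=2h .$$

The left side decreases in both $g_0$ and $\lambda$. The multiplier $\lambda$ is a supergradient of the concave function $\kappa\mapsto\hat T$, so it is non-increasing in $\kappa$. Hence $g_0$ is non-decreasing. ∎

To check the sufficient condition stated after (4), let $\xi_+$ be the largest possible concentration. Then $P/(1-P)\ge(\xi_-/\xi_+)^2\alpha/(1-\alpha)$. By log-convexity of $(e^v-1)/v$, the corresponding ratio for the right side of (4) is at most $\frac{1-e^{-2h}}{2h}\cdot\frac\alpha{1-\alpha}$.

## Appendix C. Deriving the power law

From here on, **constants do not depend on $\kappa$**. We take $\kappa$ large, and then $N$ large. Write $F=F_{\hat K}$, evaluate $u_a$ at $\hat K$, and let $R(x)$ be the $\lceil xM\rceil$-th largest entry of $\hat K$.

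### C.1 Optimality conditions

Call $\alpha$ *active* if it attains the maximum in $D(\hat K)$. The active set is compact, and $F(P(\alpha))\le h\alpha$ on it. There are a probability measure $\mu$ on this set and a number $\lambda$ such that

$$\int u_a(P(\alpha))\,d\mu(\alpha)\le\lambda,\qquad\text{with equality if }\hat K_a>0. \tag{C1}$$

To see this, we use the minimax theorem. A minimizer of the maximum of a compact, continuous family of convex functions also minimizes some mixture of the members that attain the maximum there. If $D(\hat K)>0$, apply this to the family defining $D$; in this case $0$ is not active. If $D(\hat K)=0$, apply it to the family consisting of $\hat T-T(K)$ and the functions $h-F_K(P(\alpha))/\alpha$, extended continuously to $\alpha=0$. Their maximum is non-negative and vanishes at $\hat K$.

In both cases, each relevant gradient is a negative multiple of $(u_a(P(\alpha)))_a$ for an active $\alpha$, with $T$ corresponding to $\alpha=0$. Normalizing the weights gives (C1).

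Average (C1) over $a$, and apply the arithmetic–geometric mean inequality to the eigenvalues of $X$. This gives

$$\lambda\ge q_-\int e^{-2F(P(\alpha))}d\mu\ge q_-e^{-2h}. \tag{C2}$$

### C.2 Separating the faintest odorants

Define $\eta\in(0,1)$ by $\kappa P(\eta^3)=\eta^2$. Condition (6) gives $P(v)/P(w)\le C(v/w)^\rho$ for $w\le v$ and some fixed $\rho\ge1$. Therefore

$$\eta^{-1}\le\kappa\le C\eta^{-3\rho}. \tag{C3}$$

Put

$$b=\mu([0,\eta^3]),\qquad\Phi(t)=\int_{(\eta^3,1]}\frac{d\mu(\alpha)}{1+tP(\alpha)} .$$

The function $\Phi\le1$ is non-increasing, and $t\Phi(t)$ is non-decreasing.

Call a type *regular* if $g_a-u_a(P(\eta^3))\le q_+^2\eta$. By (B2), at most $\eta M$ types are not regular. Applying (C1) to a regular type with $a\le\eta M+1$ gives $\lambda\ge bg_1-C\eta$.

For the reverse bound, multiply (C1) by $\hat K_a/M$ and sum. At active $\alpha>\eta^3$, concavity gives

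$$F'(P(\alpha))\le\frac{h\alpha}{P(\alpha)}\le\frac{h\eta^3}{P(\eta^3)}=h\eta\kappa .$$

By (B1), $\lambda\kappa\le bg_1\kappa+2h\eta\kappa$. Thus $|\lambda-bg_1|\le C\eta$, and (C2) gives $b\ge c$.

By (B1), the part of the integral in (C1) over $\alpha>\eta^3$ is within constant factors of $\Phi(\hat K_a)$. Using (1), we conclude that

$$\Phi(\hat K_a)\le C(a/M+\eta)\ \text{ for regular }a,\qquad\Phi(\hat K_a)\ge c\,a/M-C\eta\ \text{ if }\hat K_a>0 .$$

These bounds transfer to ranks. For a sufficiently large constant $C_1$ and $C_1\eta\le x\le1$,

$$\Phi(R(x))\le Cx,\qquad\Phi(R(x))\ge cx\ \text{ if }R(x)>0. \tag{C4}$$

The first bound is trivial for $x>1/3$. Otherwise, take the first $\lceil xM\rceil$ regular types; one of them has abundance at most $R(x)$. For the second bound, one of the $\lceil xM\rceil$ most abundant types has index at least $xM$.

### C.3 The upper bound

Let $\beta>0$ be active. By (B3), for every $y\in(0,1]$,

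$$\frac y2\log\bigl(1+q_-P(\beta)R(y)\bigr)\le h\beta .$$

So $R(y)\le1/P(\beta)$ whenever $y\ge2h\beta/\log(1+q_-)$. Combining this with (C4), or using $\Phi\le1$ if no such $y$ exists, gives

$$\Phi(1/P(\beta))\le C(\beta+\eta). \tag{C5}$$

We extend this to every $z\in[\eta,1]$, active or not. Let $\beta_-$ be the largest active point in $(\eta^3,z]$, and let $\beta_+$ be the smallest in $[z,1]$. If either does not exist, the corresponding left side below is zero. By (C5),

$$\mu((\eta^3,z])\le2\Phi(1/P(\beta_-))\le Cz. \tag{C6}$$

Since $P(\alpha)/\alpha$ is increasing, we also have

$$\int_{(z,1]}\frac{d\mu(\alpha)}{1+P(\alpha)/P(z)}\le\frac{2P(z)}{P(\beta_+)}\,\Phi(1/P(\beta_+))\le\frac{CP(z)\beta_+}{P(\beta_+)}\le Cz .$$

Thus $\Phi(1/P(z))\le Cz$. Take $z$ to be a sufficiently small constant multiple of $x$. The lower bound in (C4) then rules out $R(x)\ge1/P(z)$. By (6), for a constant $C_2\ge C_1$,

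$$R(x)\le C/P(x)\qquad(C_2\eta\le x\le1). \tag{C7}$$

### C.4 The lower bound

Monotonicity of $t\Phi(t)$ and (C4) imply

$$yR(y)\le CxR(x)\qquad(C_1\eta\le x\le y\le1). \tag{C8}$$

For $\alpha\ge\eta^3$ we have $\kappa P(\alpha)\ge\alpha/\eta$. At these $\alpha$, the uniform repertoire $K$ has

$$F_K(P(\alpha))\ge\frac\alpha2\log(1+q_-/\eta)\ge h\alpha .$$

It follows that $D(\hat K)\le h\eta^3$.

Let $\Lambda\ge2$ and $\sqrt\eta\le x\le1/\Lambda$. Evaluating the deficit at $\alpha=\Lambda x$ and using (B3) gives

$$h\Lambda x-h\eta^3\le\frac12\int_0^1\log\bigl(1+q_+P(\Lambda x)R(y)\bigr)\,dy .$$

We split the integral into three parts.

- On $(0,C_2\eta)$, Jensen's inequality and (C3) bound it by $C\eta\log(1/\eta)\le x$.
- On $(C_2\eta,x)$, (C7) bounds it by $\int_0^x\log(1+C(\Lambda x/y)^\rho)\,dy\le Cx\log\Lambda$.
- On $(x,1)$, (C8) and $\log(1+v)\le v$ bound it by $CP(\Lambda x)\,xR(x)\log(1/x)$.

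These constants do not depend on $\Lambda$. Fix $\Lambda$ so large that the left side exceeds the first two contributions by at least $x$, and put $x_1=1/\Lambda$. Using (6) again,

$$R(x)\ge\frac c{P(x)\log(1/x)}\qquad(\sqrt\eta\le x\le x_1).$$

In particular, $R(x_1)\ge c$. Taking $y=x_1$ in (C8) then gives $R(x)\ge c/x$ on the same range.

By Theorem 1, for each fixed $\delta>0$, with high probability,

$$R(2x)-\delta\le R^*(x)\le R(x/2)+\delta\qquad(\sqrt\eta\le x\le x_1/2).$$

By (6), the bounds therefore pass to $R^*$ with new constants. Finally, (C3) gives $\sqrt\eta\le\kappa^{-\theta}$ for some fixed $\theta>0$ and all large $\kappa$. This proves Theorem 2. ∎

## Appendix D. Deriving the jump in the decoding error

### D.1 From receptor errors to odor errors

With high probability, every vector $v$ with at most $2k$ non-zero entries satisfies

$$c\,\frac Mk\|v\|^2\le\|Sv\|^2\le C\,\frac Mk\|v\|^2 .$$

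Indeed, there are at most $e^{(2h+o(1))M}$ supports. Gaussian concentration and a union bound show that all corresponding submatrices of $Z$ have norm at most $C\sqrt M$. For each support, take a $(\delta/C)$-net of the unit sphere, of size $e^{o(M)}$. At each net point, $\Pr(\|Zv\|^2\le4\delta^2M)\le(4e\delta^2)^{M/2}$. For small fixed $\delta$, a second union bound gives the lower estimate.

Apply this to the difference of two independent samples from the posterior of $\mathbf c$. Simultaneously for all $K$, we obtain

$$\mathcal E(K)\asymp\frac1M\sum_am_a(K). \tag{D1}$$

### D.2 Accuracy at the optimum

The bound $AEA^T\preceq\mathbb I$ gives $K_am_a\le1$. With (D1), this proves the claim about the uniform repertoire in Section 5.

At $K^*$, the derivative $m_a/2$ is maximal on every expressed type. Some type has abundance at least $\kappa$, so $m:=\max_am_a(K^*)\le1/\kappa$. Hence $\mathcal E(K^*)\le C/\kappa$.

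If $\xi_->0$, fix $\kappa'\in(\kappa_c,\kappa)$, and let $K'$ maximize $I$ at mean $\kappa'$. Concavity gives $I(K^*)-I(K')\ge mM(\kappa-\kappa')/2$. By (2), the left side is $o(M)$. Thus $m\to0$, and $\mathcal E(K^*)\to0$.

### D.3 Failure after a small loss

Since $R(x_1)>0$, (C4) gives $\mu((\eta^3,1])\ge cx_1$. Comparing this with (C6) shows that there is an active $\alpha\ge\alpha_0$, where $\alpha_0>0$ does not depend on $\kappa$. Put $p=P(\alpha)$. From (B1) and $R(x_1)\ge c$, we get $pF'(p)\ge c$.

The error can only grow when neurons are removed, so we may assume $t:=1-\varepsilon\ge1/2$. Changing one coordinate at a time and using (B1) gives

$$|F_{K^*}(tp)-F(tp)|\le\frac1{2M}\sum_a\Bigl|\log\frac{1+q_+K_a^*}{1+q_+\hat K_a}\Bigr| .$$

The right side tends to zero by Theorem 1, because the fixed mean abundance makes the logarithms uniformly integrable. Since $\alpha$ is active and $F$ is concave,

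$$D(tK^*)\ge D(\hat K)+F(p)-F(tp)-o(1)\ge D(\hat K)+c\varepsilon-o(1).$$

Lemmas 1 and 2, together with (2), give $I(K^*)-I(tK^*)\ge(c\varepsilon-o(1))M$. By concavity of $I$, this difference is at most $(\varepsilon/2)\sum_aK_a^*m_a(tK^*)$. Therefore, for large $N$,

$$\frac1M\sum_aK_a^*\,m_a(tK^*)\ge c ,$$

with $c$ independent of $\varepsilon$ and $\kappa$.

Each summand is at most $1/t\le2$. Discarding the most abundant fraction $y$ of the types, for a small constant $y\le x_0$, thus preserves at least half of this bound. For large $\kappa$, Theorem 2 shows that the remaining abundances are at most $C/P(y)$. It follows that $M^{-1}\sum_am_a(tK^*)\ge c$, and (D1) completes the proof of Theorem 3. ∎
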